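# Classification as Direction Packing: Minimax Rates for Every Convex Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax rate of regression is set by counting well-separated functions in a small neighborhood. Classification can be easier than regression, because it depends on the regressor only through its direction. We show that it obeys a counting principle of its own. For every convex model and every feature distribution, the minimax excess classification risk is determined, up to logarithms and an additive term of order $1/n$, by families of regressors that are close in location and pairwise far apart in direction. The result allows any constraint on the classifier, and it extends to low-noise conditions and non-convex models after an explicit relaxation. As an application, we find the rate of classification when the regressor is a convex Lipschitz function of $d\ge2$ variables. It is $n^{-\min\{1/2,\,4/(d+5)\}}$ up to logarithms, while the rate of regression is $n^{-2/(d+4)}$.

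## 1 Introduction

Most guarantees for classifiers are inherited from regression. One estimates $f(x)=\mathbb E[Y\mid X=x]$, takes the sign, and bounds the excess risk by the estimation error. Vijaykumar and Lazar Reich (2022) observed that this argument wastes information, since all regressors with the same sign pattern give the same classifier. They sharpened the bound by optimizing over scale, and proposed that classification be studied as the recovery of a direction.

Their proposal raises a basic question. If the difficulty of classification is not the difficulty of regression, what is it? Better upper bounds cannot settle this. We need a geometric quantity that bounds the best possible risk from both sides.

This paper gives such a quantity. Call two regressors far apart in direction if no classifier does well on both. If a model contains many such regressors, all too close in location to be told apart from $n$ observations, then Fano's inequality shows that classification is hard. We prove that in a convex model this is the only obstruction, up to logarithms. No symmetry, smoothness or entropy growth condition is needed, and the feature distribution is arbitrary.

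### 1.1 Outline

Section 2 defines separation in direction and states the main theorems. Section 3 proves the upper bound. There, the absence of large packings yields a short hint that identifies a good classifier, and data are then used to make the hint unnecessary. Section 4 computes the rate for convex regressors and shows that neither the logarithms nor convexity can simply be dropped.

### 1.2 Related Work

For a fixed distribution, the excess risk of a consistent plug-in rule vanishes faster than its $L^2$ regression error (Devroye et al., 1996, Theorem 6.5). The minimax question was taken up by Yang (1999), whose work is the closest to ours in aim. He proved that classification and regression share a rate under a sufficient condition, met by Besov and Lipschitz classes, and noted that monotone functions behave differently. Under low noise, Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007) give entropy upper bounds and match them on particular classes.

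Two-sided entropy characterizations go back to Le Cam (1973), Birgé (1983) and Yang and Barron (1999); see Neykov (2023) for convex constraints. They are sharp when the loss is comparable to the distance that governs testing, which excess classification risk is not. Donoho and Liu (1991) showed that convexity makes two-point bounds sharp for a single linear functional. Our theorem is a many-point counterpart of theirs.

For a fixed feature distribution, global entropy determines several sample complexities up to powers of $1/\varepsilon$ (Benedek and Itai, 1991; Hu et al., 2022). The most general result we know is due to Chen et al. (2024). For convex decision problems, they place the sample complexity, roughly, between the maximum and the product of a local modulus and a global fractional covering entropy. These gaps are polynomial, so they leave the exponent of the rate undetermined. We close the gap to logarithms for classification.

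Our proof uses the inequality of Motzkin and Straus (1965) and the matrix scaling of Sinkhorn (1964). Its use of the chain rule is in the spirit of correlation rounding (Raghavendra and Tan, 2012) and of Yang and Barron (1999). Replacing a parameter by a low-information proxy is a familiar rate-distortion idea (Dong and Van Roy, 2018).

## 2 Characterizing Minimax Classification Risk

### 2.1 Setting

Fix a law $P$ for the features, which the learner may use. Norms and inner products are taken in $L^p(P)$, and $\log$ is the natural logarithm. A *regressor* is a measurable function $f$ with values in $[-1,1]$. It defines a law $P_f$ under which $X\sim P$, $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X]=f(X)$. The map $f\mapsto P_f$ is affine.

Write $\mathrm{KL}(f\|g)$ for the Kullback–Leibler divergence of $P_f$ from $P_g$. Pinsker's inequality and the $\chi^2$ bound, applied at each $x$, give

$$\tfrac12\|f-g\|_2^2\le \mathrm{KL}(f\|g)\le \mathbb E\frac{(f-g)^2}{1-g^2}.\tag{1}$$

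Let $\mathcal H$ be a nonempty class of measurable classifiers with values in $\{\pm1\}$. Put $V(f)=\frac12\sup_{h\in\mathcal H}\langle f,h\rangle$. This function is convex, positively homogeneous and $\frac12$-Lipschitz in $L^2(P)$. The excess risk of $h\in\mathcal H$ is

$$\mathcal E_f(h)=P_f(h(X)\ne Y)-\inf_{h'\in\mathcal H}P_f(h'(X)\ne Y)=V(f)-\tfrac12\langle f,h\rangle\in[0,1].$$

A *model* $F$ is a set of regressors. Its minimax risk is

$$R_n(F)=\inf_{\hat h}\sup_{f\in F}\mathbb E\,\mathcal E_f(\hat h),$$

where $\hat h\in\mathcal H$ is a possibly randomized function of $n$ independent draws from $P_f$.

Our main theorems hold for every $\mathcal H$. Taking $F$ to be all regressors, for instance, gives proper agnostic learning of $\mathcal H$ under $P$. In the examples, $\mathcal H$ contains all classifiers, so that $V(f)=\frac12\|f\|_1$ and $\mathcal E_f$ is the excess over the Bayes risk.

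### 2.2 Separation in direction

**Definition 1.** The *separation in direction* of two regressors is

$$\Delta(f,g)=\inf_{h\in\mathcal H}\{\mathcal E_f(h)+\mathcal E_g(h)\}=V(f)+V(g)-V(f+g).$$

When $\mathcal H$ contains all classifiers,

$$\Delta(f,g)=\mathbb E\big[\min(|f|,|g|)\,\mathbf 1\{fg<0\}\big].$$

Thus $\Delta$ vanishes on each cone of regressors with a common sign pattern. It also generalizes the angle. If $X$ is rotation invariant and $f,g$ are linear, with coefficients of equal length at angle $\theta$, then $\Delta(f,g)=\|f\|_1(1-\cos(\theta/2))$.

Separation is not a metric. We have $\Delta(f,0)=\Delta(0,-f)=0$, while $\Delta(f,-f)=\|f\|_1$. So the usual passage from packings to coverings is unavailable.

**Definition 2.** Regressors $f_1,\dots,f_M$, with $M\ge2$, form an *$(n,\varepsilon)$-packing* if

1. $\Delta(f_i,f_j)\ge\varepsilon>0$ whenever $i\ne j$, and
2. some regressor $f_0$ satisfies $n\,\mathrm{KL}(f_i\|f_0)\le\log M$ for all $i$.

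The following is Fano's inequality in this language.

**Lemma 1.** If $F$ contains an $(n,\varepsilon)$-packing, then $R_{\lfloor n/8\rfloor}(F)\ge\varepsilon/8$.

*Proof in appendix.*

### 2.3 Counting directions: a first example

By (1), two members of an $(n,\varepsilon)$-packing satisfy $\|f_i-f_j\|_2^2\le8\log M/n$. Where their signs are opposite, $\min(|f_i|,|f_j|)\le|f_i-f_j|/2$. The Cauchy–Schwarz inequality therefore gives

$$\varepsilon^2\le\frac{2\log M}{n}\,P(f_if_j<0)\qquad(i\ne j).\tag{2}$$

Let $F$ be the nondecreasing regressors on the line. The sets $\{f_i>0\}$ are nested, so two of them differ by mass at most $1/(M-1)$. Then (2) gives $\varepsilon\le\sqrt{2/n}$ for every $P$. This recovers the order of the known classification rate, although regression has rate $n^{-1/3}$ under a uniform design. The model has many locations but few directions.

### 2.4 The general packing criterion

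Throughout, $n\ge2$ is an integer, and

$$L=\lceil\log_2n\rceil,\qquad\Lambda=6L^2.$$

**Theorem 1.** Let $F$ be a convex model. Let $\varepsilon_n$ be the supremum of those $\varepsilon$ for which $F$ contains an $(n,\varepsilon)$-packing, with $\sup\emptyset=0$. For every $P$ and $\mathcal H$,

$$R_{\lfloor n/8\rfloor}(F)\ge\frac{\varepsilon_n}{8}\qquad\text{and}\qquad R_{4\Lambda n}(F)\le4\Lambda\max\Big\{\varepsilon_n,\frac1n\Big\}.$$

In particular, for $0\le a<1$, we have $R_n(F)=n^{-a+o(1)}$ if and only if $\varepsilon_n=n^{-a+o(1)}$.

Low-noise conditions destroy convexity, since $f$ and $-f$ average to zero. They survive approximately, however, when the averaged regressors have nearly the same direction. The next definition captures this.

**Definition 3.** A *defect* on a convex model $F$ is a function $\delta:F\to[0,1]$ such that $\delta+V$ is convex. We write $F_s=\{f\in F:\delta(f)\le s\}$.

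**Theorem 2.** Let $\delta$ be a defect on a convex model $F$. Let $\varepsilon_n$ be the supremum of those $\varepsilon$ for which $F_{\Lambda\varepsilon}$ contains an $(n,\varepsilon)$-packing. Then

$$R_{\lfloor n/8\rfloor}(F_{\Lambda\varepsilon_n})\ge\frac{\varepsilon_n}8,$$

and for every $s\ge0$,

$$R_{4\Lambda n}(F_s)\le4s+4\Lambda\max\Big\{\varepsilon_n,\frac1n\Big\}.$$

At $s=\Lambda\varepsilon_n$ the two bounds concern the same model. Theorem 1 is the case $\delta=0$.

*Remark (low noise).* Given $c,\alpha\in(0,1]$, put

$$\delta(f)=\tfrac12\sup_{h,h'\in\mathcal H}\big\{c\,P(h\ne h')^{1/\alpha}-\mathcal E_f(h)-\mathcal E_f(h')\big\}.$$

Then $\delta+V$ is a supremum of affine functions, so $\delta$ is a defect. The condition $\delta(f)=0$ is Tsybakov's $\alpha$-noise condition, up to the value of $c$ (see Bartlett et al., 2006). The upper bound applies to this exact condition, and the matching lower bound concerns its relaxation.

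The relaxation is mild. Suppose $\alpha<1$ and all classifiers are allowed. Flipping the Bayes classifier on $\{|f|\le t\}$ shows that every $f\in F_s$ satisfies

$$P(|f|\le t)\le\max\{(2t/c)^{\alpha/(1-\alpha)},\,(4s/c)^\alpha\}.$$

So the usual condition still holds for all $t\ge s^{1-\alpha}$.

*Remark (arbitrary models).* For any model $G$, take $F=\operatorname{conv}G$ and

$$\delta(f)=\inf\Big\{\sum_i\pi_iV(g_i):\ f=\sum_i\pi_ig_i\text{ is a finite mixture of members of }G\Big\}-V(f).$$

This is a defect that vanishes on $G$. The model $F_s$ describes data pooled from sources in $G$ that share a classifier with average excess risk at most $s$, up to taking infima. Theorem 2 bounds the risk of $G$ from above and characterizes the risk of the pooled problem.

## 3 Relationship between Packings and Classifiers

The lower bound in Theorem 2 follows from Lemma 1. This section proves the upper bound. Fix any $\varepsilon>\max\{\varepsilon_n,1/n\}$.

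### 3.1 Counting conflicts

Say that $f,g\in F$ *conflict* if

$$\Delta(f,g)>\varepsilon+\frac{\delta(f)+\delta(g)}{\Lambda}.$$

No regressor conflicts with itself.

**Lemma 2.** Let $f_0$ be a regressor, and let $K=\{f\in F:\mathrm{KL}(f\|f_0)\le r\}$. A pairwise conflicting subset of $K$ has at most $(L+1)e^{nr}$ elements. If $nr\le\log2$, it has at most one.

*Proof.* Split the subset into classes $k=0,\dots,L$. Class $0$ has $\delta\le\Lambda\varepsilon$, and class $k\ge1$ has $2^{k-1}\Lambda\varepsilon<\delta\le2^k\Lambda\varepsilon$. These classes suffice because $2^L\Lambda\varepsilon\ge1$.

Class $k$ lies in $F_{\Lambda2^k\varepsilon}$ and has pairwise separations above $2^k\varepsilon$. If it had more than $e^{nr}$ elements, it would be an $(n,2^k\varepsilon)$-packing. This is impossible, as $2^k\varepsilon>\varepsilon_n$.

Now let $nr\le\log2$, and suppose $f,g\in K$ conflict. Put $\varepsilon'=\Delta(f,g)>\varepsilon$. Then $\{f,g\}$ is an $(n,\varepsilon')$-packing in $F_{\Lambda\varepsilon'}$, which is again impossible. ∎

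### 3.2 From pairs to a common classifier

Lemma 2 concerns pairs, but a learner needs one classifier that serves many regressors. We first pair off regressors that do not conflict, at a small cost in mutual information.

**Lemma 3.** Let $\sim$ be a reflexive symmetric relation on a finite set, and suppose that any set of pairwise unrelated elements has size at most $M$. For every law $\pi$ on the set, there are random elements $T,T'$, each with law $\pi$, such that $T\sim T'$ almost surely and $I(T;T')\le\log M$.

*Proof.* Discard elements of zero mass, and put $a_{uv}=\mathbf 1\{u\sim v\}$. Since $a_{uu}=1$, the function

$$\phi\mapsto\frac12\sum_{u,v}a_{uv}\pi_u\pi_ve^{\phi_u+\phi_v}-\sum_u\pi_u\phi_u$$

is coercive and strictly convex. At its minimizer, put $y_u=\pi_ue^{\phi_u}$. The first-order conditions say that $q_{uv}=a_{uv}y_uy_v$ has both marginals equal to $\pi$. Let $(T,T')$ have law $q$. By Jensen's inequality,

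$$I(T;T')=2\sum_u\pi_u\phi_u\le\log\Big(\sum_uy_u\Big)^2.$$

The Motzkin–Straus inequality states that $\sum_{u,v}a_{uv}y_uy_v\ge(\sum_uy_u)^2/M$ for all $y\ge0$. Here the left side equals $1$, which proves the claim. ∎

Convexity lets us average each pair and then pair off the averages. Repeating this gives the main geometric step. Put

$$\beta=(1+1/\Lambda)^{2L+1}.$$

**Lemma 4.** Let $K\subset F$ be convex, with no pairwise conflicting subset larger than $M$. Let $A=a(U)\in K$, where $U$ takes finitely many values. There is a finite-valued $U'$, jointly distributed with $U$, such that $I(U;U')\le\log M$ and

$$\mathbb EV(A)-\mathbb EV(\mathbb E[A\mid U'])\le(\beta-1)\big(\mathbb E\delta(A)+\Lambda\varepsilon/2\big).$$

The left side is the least expected excess risk for $A$ among classifiers chosen using only $U'$.

*Proof.* We build tuples $T_j$ of $2^j$ variables, each distributed as $U$. Let $g_j\in K$ be the average of $a(\cdot)$ over the coordinates of $T_j$.

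Start with $T_0=U$. Relate two values of $T_j$ when their averages do not conflict. Lemma 3 gives a coupling $(T_j,T_j')$, which we take as $T_{j+1}$. Thus $g_{j+1}=(g_j+g_j')/2$.

Put $\ell_j=\mathbb EV(A)-\mathbb EV(g_j)\ge0$ and $b=\mathbb E\delta(A)+\Lambda\varepsilon/2$. Convexity of $\delta+V$ gives $\mathbb E\delta(g_j)\le\mathbb E\delta(A)+\ell_j$. Since $g_j$ and $g_j'$ do not conflict,

$$\ell_{j+1}-\ell_j=\tfrac12\mathbb E\Delta(g_j,g_j')\le\frac\varepsilon2+\frac{\mathbb E\delta(g_j)}\Lambda\le\frac{b+\ell_j}\Lambda.$$

Stop at $J=2L$. Then

$$b+\ell_J\le(1+1/\Lambda)^{2L}\,b.\tag{3}$$

Write $m=2^J$ and $T_J=(U_1,\dots,U_m)$. The Shannon entropies satisfy $H(T_{j+1})\ge2H(T_j)-\log M$. By induction and the chain rule,

$$\sum_{i=1}^mI(U_i;U_{<i})=mH(U)-H(T_J)\le(m-1)\log M.$$

Let $N$ be independent and uniform on $\{1,\dots,m\}$. Give $(U,U')$ the law of $(U_N,(N,U_{<N}))$. The variable $U_N$ has the law of $U$ and is independent of $N$. Hence $I(U;U')$ is the average of the $m$ terms above, and is at most $\log M$.

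Finally, let $B_i=\mathbb E[a(U_i)\mid U_{<i}]$. The functions $a(U_i)-B_i$ are martingale differences in $L^2(P)$, each with second moment at most $1$. Their average has expected norm at most $m^{-1/2}\le1/n\le\varepsilon$. Since $V$ is convex and $\frac12$-Lipschitz,

$$\mathbb EV(\mathbb E[A\mid U'])=\frac1m\sum_i\mathbb EV(B_i)\ge\mathbb EV\Big(\frac1m\sum_iB_i\Big)\ge\mathbb EV(g_J)-\frac\varepsilon2.$$

The total loss is therefore at most $\ell_J+\varepsilon/2\le\ell_J+(b+\ell_J)/\Lambda$. By (3), this is at most $(\beta-1)b$. ∎

### 3.3 Replacing a hint with data

Let $f$ be drawn from a finitely supported prior on $F_s$. Given $f$, let $Z_1,Z_2,\dots$ be independent draws from $P_f$, and write $S_t=(Z_1,\dots,Z_t)$.

A *hint at time $t$* is a finite-valued variable $W$ generated from $(f,S_t)$ and independent randomness. Its *length* and *risk* are

$$\mathcal I=I(f;W\mid S_t),\qquad\rho=\mathbb EV(f)-\mathbb EV(\mathbb E[f\mid W,S_t]).$$

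Here $\rho$ is the Bayes excess risk of a learner who sees both the data and the hint.

Once more data have arrived, the hint can move the posterior mean only slightly. The posterior mean then lies in a small neighborhood, which holds few conflicting directions, so a shorter hint will do.

**Lemma 5.** Given a hint at time $t$ with length $\mathcal I$ and risk $\rho$, there is a hint at some time $\tau\le t+24nL$ whose length and risk satisfy

$$\mathcal I'\le\frac{\mathcal I}4+\frac2n,\qquad s+\rho'+\frac{\Lambda\varepsilon}2\le\beta\Big(s+\rho+\frac{\Lambda\varepsilon}2\Big).$$

*Proof.* Put $w=24nL$. Given $(f,S_t)$, later observations are independent of $W$. The chain rule and data processing give

$$\sum_{\tau=t}^{t+w-1}I(W;Z_{\tau+1}\mid S_\tau)=I(W;Z_{t+1},\dots,Z_{t+w}\mid S_t)\le\mathcal I.$$

Fix a $\tau$ whose term is at most $\mathcal I/w$. Define

$$A=\mathbb E[f\mid W,S_\tau],\qquad\bar f=\mathbb E[f\mid S_\tau].$$

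Both belong to $F$. Since $f\mapsto P_f$ is affine, the corresponding conditional laws of $Z_{\tau+1}$ are $P_A$ and $P_{\bar f}$. Hence $\mathbb E\,\mathrm{KL}(A\|\bar f)\le\mathcal I/w$.

Let $k=\lfloor2n\,\mathrm{KL}(A\|\bar f)\rfloor$, so that $\mathbb Ek\le\mathcal I/(12L)$. Given $(S_\tau,k)$, the regressor $A$ is a function of $W$ with values in the convex set

$$K=\Big\{g\in F:\mathrm{KL}(g\|\bar f)\le\frac{k+1}{2n}\Big\}.$$

By Lemma 2, the logarithm of the size of a pairwise conflicting subset of $K$ is zero when $k=0$. When $k\ge1$ it is at most $\log(L+1)+(k+1)/2$. In both cases it is at most $(L+1)k$.

Apply Lemma 4 conditionally on $(S_\tau,k)$, with $U=W$. Generate $U'$ from $(W,S_\tau)$ using fresh randomness, and let $W'=(k,U')$. Given $S_\tau$, the value of $k$ is a function of $W$, so $W'$ can be encoded in a fixed finite set.

To bound the length, compare the law of $k$ with the geometric law $(1-1/n)n^{-k}$. This gives

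$$H(k)\le\mathbb Ek\,\log n+\log\frac n{n-1}\le L\,\mathbb Ek+\frac2n.$$

Therefore

$$\mathcal I'\le I(W;W'\mid S_\tau)\le H(k)+(L+1)\mathbb Ek\le3L\,\mathbb Ek+\frac2n\le\frac{\mathcal I}4+\frac2n.$$

To bound the risk, Jensen's inequality gives $\mathbb EV(f)-\mathbb EV(A)\le\rho$. Convexity of $\delta+V$ then gives $\mathbb E\delta(A)\le s+\rho$. Also, $\mathbb E[f\mid W',S_\tau]=\mathbb E[A\mid W',S_\tau]$. Averaging Lemma 4 over $(S_\tau,k)$ yields

$$\rho'\le\rho+(\beta-1)(s+\rho+\Lambda\varepsilon/2).\qquad∎$$

### 3.4 Bounding the risk

*Proof of Theorem 2.* By the minimax theorem (Appendix A.2), it suffices to bound the Bayes risk of each finitely supported prior on $F_s$.

Every regressor satisfies $\mathrm{KL}(f\|0)\le\log2$. Lemmas 2 and 4, with $K=F$, therefore give a hint at time $0$ with

$$\mathcal I\le\log(L+1)+n\log2\le2n,\qquad\rho\le(\beta-1)(s+\Lambda\varepsilon/2).$$

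Apply Lemma 5 a total of $L$ times. Since $(2L+1)(L+1)\le\Lambda$, we have $\beta^{L+1}\le e$. We obtain a hint $W$ at a time $t\le24nL^2=4\Lambda n$, with

$$\mathcal I\le\frac{2n}{4^L}+\frac8{3n}\le\frac5n,\qquad\rho\le(e-1)(s+\Lambda\varepsilon/2)\le2s+\Lambda\varepsilon.$$

This hint is short enough to guess. The learner draws $\tilde W$ from the conditional law of $W$ given $S_t$, and acts as if it were $W$.

Let $p$ and $q$ be densities of $(f,S_t,W)$ and $(f,S_t,\tilde W)$. Then $\int(\sqrt p-\sqrt q)^2\le\int p\log(p/q)=\mathcal I$. Since $q\le2p+2(\sqrt p-\sqrt q)^2$, every loss $\ell\in[0,1]$ satisfies $\int\ell q\le2\int\ell p+2\mathcal I$. The Bayes risk without the hint is thus at most

$$2\rho+2\mathcal I\le4s+2\Lambda\varepsilon+\frac{10}n\le4s+4\Lambda\varepsilon.$$

Let $\varepsilon$ decrease to $\max\{\varepsilon_n,1/n\}$. ∎

## 4 Application

### 4.1 The regressor is convex in the features

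Theorem 1 lets us find a minimax rate without designing a classifier. In this subsection, implicit constants depend only on $d$.

**Theorem 3.** Let $d\ge2$, let $P$ be uniform on $[-1,1]^d$, and let $F$ be the convex $1$-Lipschitz regressors. With $a=\min\{1/2,\,4/(d+5)\}$,

$$n^{-a}\lesssim R_n(F)\lesssim n^{-a}\log^3n.$$

The $L^2$ regression rate for this model is $n^{-2/(d+4)}$, by the entropy estimates of Bronshtein (1976) and the results of Yang and Barron (1999). Classification thus has the parametric exponent up to dimension three, and nearly twice the regression exponent in high dimension. No low-noise condition is assumed.

*Proof of the upper bound.* By Theorem 1, it suffices to show that every $(n,\varepsilon)$-packing has $\varepsilon\lesssim n^{-a}$. If $M=2$, this follows from (2), so assume $M\ge3$.

The sets $K_i=\{f_i\le0\}$ are compact and convex. At most one is empty, since two positive regressors have separation zero. Let $u$ be the smallest Hausdorff distance between two of the nonempty sets, attained by $K_i$ and $K_j$.

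The event $\{f_if_j<0\}$ lies in $K_i\triangle K_j$, which has volume $\lesssim u$ by Steiner's formula. On this event the positive one of the two functions is at most $u$, by the Lipschitz condition. Hence $\varepsilon\lesssim u^2$.

Bronshtein (1976) shows that a family of convex subsets of the cube, $u$-separated in Hausdorff distance, has log-cardinality $\lesssim u^{-(d-1)/2}$. Substituting in (2),

$$\varepsilon^2\lesssim\frac{u^{(3-d)/2}}n.$$

For $d\le3$ this gives $\varepsilon\lesssim n^{-1/2}$. For $d>3$, the bound $u\gtrsim\sqrt\varepsilon$ gives $\varepsilon^{(d+5)/4}\lesssim1/n$. ∎

*Proof of the lower bound in appendix.*

### 4.2 Limits of the criterion

The next two results show that Theorem 1 needs some logarithmic loss and some form of convexity.

**Proposition 1.** There are a feature distribution and a convex model for which $\varepsilon_n\le\sqrt{6/n}$ and $R_n(F)\gtrsim(\log n)/\sqrt n$ for all $n\ge4$.

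**Proposition 2.** For all large $n$, there are a feature distribution and a non-convex model $G$ that contains no $(n,\varepsilon)$-packing for any $\varepsilon>0$, yet has $R_{4\Lambda n}(G)\gtrsim(\Lambda n)^{-1/2}$.

*Proofs in appendix.*

## 5 Conclusion

Location determines which regressors the data can distinguish, and direction determines which of them need distinguishing. For convex models, packings that combine these two notions determine the minimax classification risk up to logarithms.

The result is statistical. It treats the feature distribution as given, and it does not supply an efficient algorithm. The best powers of the logarithm, and a corresponding criterion for an unknown feature distribution, are left open.

## Appendix

### A.1 Proof of Lemma 1

Fix a rule that uses $\lfloor n/8\rfloor$ observations. The events $E_i=\{\mathcal E_{f_i}(\hat h)<\varepsilon/2\}$ are disjoint. Let $p$ be the average over $i$ of the probability of $E_i$ under $f_i$. The corresponding average under $f_0$ is some $q\le1/M$. By convexity and data processing, the binary divergence satisfies $\mathrm{kl}(p\|q)\le\frac18\log M$.

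Suppose $p\ge3/4$. Then

$$\mathrm{kl}(p\|q)\ge\mathrm{kl}\big(\tfrac34\,\big\|\,\tfrac1M\big)\ge\tfrac34\log M+\tfrac14\log\tfrac M{M-1}-0.563.$$

For $M=2$ this exceeds $0.13>\frac18\log2$. For $M\ge3$ it exceeds $\frac18\log M$, because $\frac58\log3>0.563$. Hence $p<3/4$, and the average risk is at least $\varepsilon/8$. ∎

### A.2 Reduction to finite priors

Fix a sample size $N$. The law $P_f^N$ has density $\prod_i(1+y_if(x_i))\le2^N$ with respect to $\mu=P_0^N$. The risk of a rule depends only on its mean output $\bar h(S,x)=\mathbb E[\hat h(x)\mid S]$.

These mean outputs form a bounded convex subset of $L^2(\mu\otimes P)$, whose norm closure is weakly compact. The risk is affine in $\bar h$ and norm-continuous uniformly in $f$, so passing to the closure changes neither minimax nor Bayes risks.

The minimax theorem (Fan, 1953) permits exchanging infimum and supremum for a convex-concave function that is lower semicontinuous in its convex variable, when that variable ranges over a compact convex set. Thus $R_N(F_s)$ is the supremum of the Bayes risks of finitely supported priors.

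For such a prior, the constructions of Section 3 are measurable in the data. All the posterior means and their averages lie in one finite-dimensional polytope. There $V$ is continuous, and $\delta+V$ is continuous on each relatively open face, so the conflict relation is Borel. For a fixed relation and support, the coupling in Lemma 3 is continuous in $\pi$. Finally, compactness of the polytope lets us choose nearly optimal classifiers from a finite subset of $\mathcal H$, with arbitrarily small loss.

### A.3 Proof of the lower bound in Theorem 3

The constants $\pm1/(2\sqrt n)$ form an $(n,1/(2\sqrt n))$-packing. By Lemma 1, it remains to find packings with $\varepsilon\gtrsim n^{-4/(d+5)}$.

For small $u>0$, choose $m\asymp u^{-(d-1)/2}$ unit vectors $e_j$ at mutual distances at least $6\sqrt u$. Put $c=1/(2\sqrt d)$ and

$$f_0(x)=c\Big[(|x|-\tfrac12)_+-\tfrac u8\Big],\qquad l_j(x)=c\Big[\tfrac12(x\cdot e_j-\tfrac12+u)-\tfrac u8\Big].$$

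For $\omega\subset\{1,\dots,m\}$, let $f_\omega$ be the maximum of $f_0$ and the $l_j$ with $j\in\omega$. Each $f_\omega$ is convex, $1$-Lipschitz and at most $1/2$ in absolute value.

The set $\{l_j>f_0\}$ lies in the cap $\{|x|<\frac12+u,\ x\cdot e_j>\frac12-u\}$. In this cap, $x/|x|$ is within $\sqrt{8u}$ of $e_j$, so the caps are disjoint. Each has volume $\asymp u^{(d+1)/2}$, and $l_j-f_0\le cu$ on it. By (1),

$$\mathrm{KL}(f_\omega\|f_0)\lesssim m\,u^2\,u^{(d+1)/2}\asymp u^3.$$

The smaller cap $\{|x|\le\frac12,\ x\cdot e_j\ge\frac12-\frac u2\}$ has volume of the same order. On it, $f_\omega\ge cu/8$ if $j\in\omega$, and $f_\omega=-cu/8$ otherwise.

The Gilbert–Varshamov bound supplies at least $e^{m/8}$ sets $\omega$ whose pairwise symmetric differences have size at least $m/4$. Their regressors satisfy $\Delta\gtrsim m\,u\,u^{(d+1)/2}\asymp u^2$. Take $u$ to be a small constant times $n^{-2/(d+5)}$. Then $n\,\mathrm{KL}(f_\omega\|f_0)\le m/8$, which gives the required packing. ∎

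### A.4 Proof of Proposition 1

For each $j\ge1$, let block $j$ consist of $2^j$ atoms of mass $4^{-j}$. Let $F$ contain all regressors.

Given a packing of size $M$, let $k\ge0$ be the largest integer with $2^{2^{k+1}-2}<M$. The first $k$ blocks contain $2^{k+1}-2$ atoms, so two members $f,g$ are positive on the same subset of them. For this pair, $P(fg<0)\le2^{-k}$. Since $\log M\le2^{k+2}\log2$, inequality (2) gives $\varepsilon^2\le6/n$.

For the lower bound, give each atom of mass $p\ge1/n$ the value $\pm1/(4\sqrt{np})$, with independent uniform signs. Set $f=0$ elsewhere. By (1), flipping one sign changes the law of the sample by divergence at most $4/15$. By Pinsker's inequality, any rule gets that sign wrong with probability at least $0.3$. Each such atom contributes at least $0.075\sqrt{p/n}$ to the risk. Summing over the blocks gives $R_n(F)\ge0.075\lfloor\log_4n\rfloor/\sqrt n$. ∎

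### A.5 Proof of Proposition 2

Let $N=50\Lambda n$. The Gilbert–Varshamov bound gives a linear code $C_+\subset\{0,1\}^N$ of dimension $N/2$ whose dual has distance at least $N/10$. Hamming balls of radius $N/10$ around its words do not cover the cube. So some coset $C_-$ is at distance at least $N/10$ from $C_+$.

Give a point $x_0$ mass $1/2$, and give each of the points $1,\dots,N$ mass $1/(2N)$. For $v\in C_\pm$, put $f_v(x_0)=\pm N^{-1/2}$ and $f_v(i)=1/4+v_i/2$. Let $G$ be the set of these regressors.

There are only two sign patterns, so a packing must have $M=2$, with one member from each of $C_+$ and $C_-$. Such a pair has squared $L^2$ distance at least $1/80$. This exceeds $8\log2/n$ for large $n$, so no packing exists.

Now choose the sign uniformly, and then choose $v$ uniformly in $C_\pm$. Any $4\Lambda n<N/10$ coordinates of $v$ are uniform under either sign. Only the labels at $x_0$ are therefore informative, and by (1) the two sample laws have divergence at most $1/4$. Every rule misclassifies $x_0$ with probability at least $0.3$, at a cost of $N^{-1/2}/2$. ∎
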